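\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\push}{push}
\DeclareMathOperator{\pop}{pop}
\DeclareMathOperator{\bit}{top}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dig}{Dig}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\Loc}{Loc}
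\DeclareMathOperator{\Vc}{Vec}

\title{Backward stable exact ReLU realization\\ of refinement iterates and of arbitrary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinement iterates have exact ReLU realizations of fixed width and linear depth. The known
theorems concern exact real arithmetic, and the general bound on the effect of rounding errors is
exponential in the depth. We show that exactness is compatible with numerical stability. Call a
network stable if its weights and activations are bounded and, whenever every unit is perturbed by
at most $\delta$, its output lies within $O(\delta)$ of the exact value at a point within
$O(\delta)$ of the input. One network must serve all small $\delta$, including $\delta=0$, with
constants independent of the depth.

We prove that the iterates of every uniformly convergent refinement scheme with compactly supported
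piecewise linear data have stable realizations of fixed width and linear depth. The dimension, the
integer dilation matrix and the matrix mask are arbitrary. An atlas selector extracts the digits of
a point that shadows the perturbed residual orbit. These digits are kept in a bounded number of
real registers, which correct themselves at all scales by following the Tower of Hanoi schedule.

We then prove that every ReLU network with normalized real weights and outputs can be replaced by
a stable network computing exactly the same function on the unit cube, with an absolute stability
constant. Up to logarithmic factors, the depth is preserved and the size is multiplied by the depth.
This increase in size is necessary, even for $1$-Lipschitz functions.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Let $A\in\Z^{d\times d}$ be expansive, meaning that its eigenvalues have modulus greater than one,
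and let $(c_l)_{l\in\Z^d}$ be a finitely supported family of real $\nu\times\nu$ matrices. We consider
the iteration
\begin{equation}\label{eq:refinement}
 f_{n+1}=Vf_n+g,\qquad (Vf)(x)=\sum_{l\in\Z^d}c_lf(Ax-l),
\end{equation}
where $f_0,g:\R^d\to\R^\nu$ are compactly supported and continuous piecewise linear (CPwL).
Its limits include the scaling functions of wavelet theory and the basis functions of subdivision
schemes.

Although $f_n$ may have exponentially many pieces, it is the output of a ReLU network of fixed width
and depth $O(n)$. This was discovered by Daubechies et al.\ \cite{refinable} in the homogeneous
scalar binary case. Bolorkhuu and Gantumur introduced a polygonal loop for the residual dynamics
\cite{loop} and a memory for replaying it backward \cite{memory}. Gantumur \cite{atlas} removed the
discontinuous digit choices by means of two overlapping charts. The general iteration
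\eqref{eq:refinement} is treated by Gantumur and Bolorkhuu \cite{lattice}, who also obtain weights
bounded independently of $n$; a second proof is given in \cite{periodization}.

Both \cite{atlas} and \cite{lattice} expressly leave finite precision aside. Bounded weights do not
settle the matter, since the general perturbation bounds for such networks are exponential in the
depth \cite{epgb,gonon}. Moreover, some advantages of depth are known to require high precision
\cite{yz}, and noise severely limits the power of recurrent analog networks \cite{mo}. It is
therefore natural to ask whether the efficiency of refinement networks survives rounding, and what
stability costs for a general network.

There are three obstacles. First, the residual dynamics is expanding. Under errors of size $\delta$,
all digits beyond the first $O(\log(1/\delta))$ are decided by the errors. Two passes over the same
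orbit may then disagree, and independent shifted copies may all land on their seams. Second, a
continuous device cannot turn every real input into a clean digit \cite{marino}. Third, at fixed
width the depth must in general grow linearly with $n$, so the leading digits of the input have to
survive arbitrarily many perturbed layers. An identity channel drifts by $n\delta$, and a contracting
memory stores precisely these digits at the smallest amplitude.

\subsection{Main results and contribution}

Our notion of stability, stated in Definition~\ref{def:stable}, is the mixed forward--backward
stability of numerical analysis \cite{higham}. If every unit is perturbed by at most $\delta$, the
computed output must equal
\[
 F(\tilde x)+O(\delta),\qquad\text{where}\quad \tilde x=x+O(\delta).
\]
The network does not depend on $\delta$. In particular it computes $F$ exactly when $\delta=0$.

\begin{theorem}[Main results, informal form]\label{thm:informal}\leavevmode
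\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item If the iterates \eqref{eq:refinement} converge uniformly, then $f_n$ has a stable realization
of fixed width and depth $O(n)$, with a stability constant independent of $n$.
\item Every normalized ReLU network with $d$ inputs, depth $D$ and size at most $S$, where $S\ge dD$,
has a stable realization of depth $O(D\log^2S)$ and size $O(SD\log^5S)$. All constants are absolute.
\item For some such networks, which compute $1$-Lipschitz functions, every stable realization has
size $\Omega(SD/\log S)$.
\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:refinement}, \ref{thm:general} and~\ref{thm:lower}.
Thus exponential error growth can always be removed without changing the function. In general this
costs a factor of the depth in size, whereas for convergent refinement it costs a constant factor.
For a $1$-Lipschitz function, the resulting network loses only $O(1)$ bits at every working
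precision.

The proofs use three mechanisms. The first is the atlas selector of \cite{atlas,lattice}, applied to
strings of digits. All charts are driven by a single perturbed orbit. Since the residual map is an
expanding covering, this orbit is shadowed by the exact orbit of a nearby point $\tilde x$, and the
selector assembles the digits of that one point.

The second is a memory of fixed width that returns these digits in reverse order. It uses the Cantor
set stacks of Siegelmann and Sontag \cite{ss}, and moves the leading digits among three stacks as
the disks of the Tower of Hanoi. The $k$th digit is never deeper than position $k$, and is refreshed
every $O(2^k)$ steps. Consequently, for every $\delta$ at once, the digits that matter at accuracy
$\delta$ survive. They then drive a backward recursion as in \cite{memory,lattice}, which we arrange
to be a contraction.

The third is a code that represents a large real number by five pairs, each consisting of a digital
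head and an analog tail. One of the five pairs may be corrupted by a seam. ReLU gates with
arbitrary real weights can be performed exactly on this code.

Several older ideas enter. Restoration by voting goes back to von Neumann \cite{vn}, and correction
on a hierarchy of scales to G\'acs \cite{gacs}. Keeping several candidate digit strings is the idea of
on-the-fly conversion \cite{el}, and computing in the presence of unresolved bits is studied in
\cite{ffl}. Medians of shifted constructions are used in \cite{lsyz}, and splitting a number into a
head and a tail is familiar from \cite{dekker}. Part~(c) combines bit extraction \cite{bmm,yarotsky}
with a standard counting argument.

\subsection{Organization}

Section~\ref{sec:prelim} defines stability and reduces the constructions to register programs.
Section~\ref{sec:atlas} treats the atlas along a perturbed orbit, and Section~\ref{sec:memory}
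constructs the memory. Sections~\ref{sec:refinement}, \ref{sec:general} and~\ref{sec:lower} prove
the three parts of Theorem~\ref{thm:informal}. Section~\ref{sec:conclusion} discusses their scope.

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $\|\cdot\|$ is the maximum norm or its induced matrix norm. Floors and
medians of vectors are taken coordinatewise, $\one=(1,\dots,1)$, and $\clip$ is the nearest-point
projection onto $[0,1]$. All CPwL maps have finitely many pieces.

\subsection{Perturbed networks}

A network of depth $D$ maps $h_0=x$ to $h_{D+1}$ by
\begin{equation}\label{eq:network}
 h_\ell=\ReLU(M_\ell h_{\ell-1}+\beta_\ell)\quad(1\le\ell\le D),\qquad
 h_{D+1}=M_{D+1}h_D+\beta_{D+1}.
\end{equation}
Its width is the largest dimension of a hidden layer. Its size is the number of units, including
inputs and outputs, plus the number of nonzero weights. A \emph{$\delta$-run at $x$} is a sequence
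$h_0=x,h_1,\dots,h_{D+1}$ satisfying each equation in \eqref{eq:network} up to an error of norm at
most $\delta$. The errors are otherwise arbitrary. Units that merely copy a value are perturbed as
well.

\begin{definition}\label{def:stable}
Let $F:\R^d\to\R^\nu$, let $Q\subset\R^d$ be a compact box, and let $\Lambda\ge1$. A network is a
\emph{$\Lambda$-stable realization of $F$ on $Q$} if every row of every matrix
$(M_\ell\,|\,\beta_\ell)$ has $\ell^1$-norm at most $\Lambda$ and the following holds. For all
$x\in Q$ and $0\le\delta\le1/\Lambda$, every $\delta$-run at $x$ satisfies $\|h_\ell\|\le\Lambda$ for
$\ell\ge1$, and
\[
 \|h_{D+1}-F(\tilde x)\|\le\Lambda\delta
 \quad\text{for some $\tilde x\in\R^d$ with}\quad\|\tilde x-x\|\le\Lambda\delta.
\]
\end{definition}

\begin{remark}\label{rem:stable}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Neither error term can be improved in order. For any $\tilde x\in Q$ within $\delta/\Lambda$ of
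$x$, errors in the first and last layers alone produce the outputs $F(\tilde x)\pm\delta\one$.
\item The bound on the activations is essential. Without it, one could make absolute errors
negligible by multiplying all values by an exponentially large factor.
\item Our networks have bounded fan-in. Hence, by induction over the layers, perturbing all biases
and nonzero weights by at most $\delta$ gives an $O(\delta)$-run. The same holds if, in addition,
every operation has absolute or relative error at most $\delta$. The definition thus covers weight
quantization, fixed-point arithmetic and floating-point arithmetic.
\end{enumerate}
\end{remark}

\subsection{Register programs}

It is convenient to use the circle $\T:=\R/9\Z$, and to write $[Y]\in\T^d$ for the class of
$Y\in\R^d$. A \emph{register} takes values in a compact interval or in $\T$. A \emph{program} is a
prescribed sequence of steps. In each step, every register in use receives the value of an
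\emph{instruction}, which is a CPwL map from a fixed finite list, with values in the state space of
that register. Each argument is either a register $r$ of the preceding step or, for an interval
register, an expression $\kappa r+\kappa'$. The constants $\kappa,\kappa'\in[-1,1]$ may vary from
step to step. A register that we do not mention is copied.

In an \emph{$\eps$-execution}, the input registers at the start, and all registers after each step,
are displaced by at most $\eps$ within their state spaces.

We often prescribe an interval-valued instruction only on a compact subpolyhedron of its domain.
It is then understood to be extended by affine interpolation on a triangulation and projected onto
the target interval.

\begin{lemma}[Compilation]\label{lem:compile}
A program with $T$ steps, using $R_t$ registers at time $t$, can be compiled into a network of depth
$O(T)$, width $O(\max_tR_t)$ and size $O(\sum_tR_t)$, with bounded weights, biases and fan-in. For
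$\delta\le1/C$, each $\delta$-run has bounded activations, and its output is within $C\delta$ of
the output of a $C\delta$-execution. The constants depend only on the instruction list.
\end{lemma}

\begin{proof}
Store a real number as the difference of two units. As in \cite{loop}, identify $\T$ piecewise
linearly with the boundary $\Gamma$ of a square in $\R^2$. A closed square annulus around $\Gamma$
has a CPwL retraction onto $\Gamma$: cut each of its eight trapezoids into two triangles, and send
each vertex to the corresponding corner of $\Gamma$. Define the value of a register by applying
this retraction, or the projection onto its interval, to the stored point.

Decoding, each instruction, and encoding are CPwL maps on compact polyhedra. They extend to global
CPwL maps, which are ReLU networks \cite{arora}. Only finitely many such networks occur. Compose
them, inserting $\kappa,\kappa'$ as a weight and a bias, and pad to a common depth. Errors of size
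$\delta$ inside one such block change its output by $O(\delta)$. For small $\delta$ the stored points
therefore remain in the domains of the decoders. These are Lipschitz, so each register is displaced
by $O(\delta)$ per step.
\end{proof}

\subsection{Stacks}

For $r,s\in[0,1]$, put
\[
 \push_s(r)=\frac{1+2s+r}5,\qquad
 \bit(r)=\clip\bigl(10r-\tfrac92\bigr),\qquad
 \pop(r)=\clip\bigl(5r-1-2\bit(r)\bigr).
\]
For a binary word $w=s_1\cdots s_k$, listed from the top, define an interval and a \emph{defect} by
\[
 I(w)=\push_{s_1}\circ\dots\circ\push_{s_k}([0,1]),\qquad
 \theta(r,w)=5^{k}\dist(r,I(w)).
\]
The interval $I(w)$ has left endpoint $\sum_i(1+2s_i)5^{-i}$ and length $5^{-k}$. A small defect
says that the stack begins with $w$. It imposes nothing on what lies below $w$.

\begin{lemma}[Stack estimates]\label{lem:stack}
Let $r\in[0,1]$ and $s\in\{0,1\}$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
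\item The defect with respect to the empty word is zero, and $\theta(\push_s(r),sw)=\theta(r,w)$.
\item If $\theta(r,sw)\le\frac14$, then $\bit(r)=s$ and $\theta(\pop(r),w)\le\theta(r,sw)$.
\item The function $\theta(\cdot,w)$ is convex and $5^{|w|}$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
In (ii), $r$ is within $\frac1{20}$ of $[\frac15,\frac25]$ if $s=0$, and of $[\frac35,\frac45]$ if
$s=1$. Hence $\bit(r)=s$, and $\pop$ acts as the inverse of $\push_s$ followed by $\clip$. The other
assertions follow from the definitions.
\end{proof}

\section{Atlas transport along a perturbed orbit}\label{sec:atlas}

\subsection{Addresses and banks}

Fix a compact box $Q$, a number $\zeta\in[0,1)$, and an invertible integer matrix $B$ with
$\|B^{-1}\|\le\frac14$. The \emph{parent} and the \emph{digit} of $m\in\Z^d$ are
\[
 \pi(m)=\lfloor B^{-1}m+\zeta\one\rfloor,\qquad j(m)=m-B\pi(m).
\]
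Since $\|B^{-1}j(m)\|<1$, there are finitely many digits. The \emph{address of $m$ at level $k$} is
\[
 (m_1,j_2,\dots,j_k),\qquad\text{where}\quad m_k=m,\quad m_{i-1}=\pi(m_i),\quad j_i=j(m_i).
\]
Only roots $m_1$ within distance $4$ of $Q$ will occur. We encode these roots and the digits by
binary strings of a fixed length $h$, called \emph{symbols}.

We keep one \emph{bank} of $[0,1]$-valued registers for each $a\in(\Z/9\Z)^d\subset\T^d$. All banks
have the same layout, and $r=(r_a)_a$ denotes the registers occupying one position in the different
banks. For $\mu>0$, call $Y\in\R^d$ \emph{$(\zeta,\mu)$-safe} if every coordinate of $Y+\zeta\one$ has
distance at least $\mu$ from $\Z$.

\begin{lemma}[Transport and selection]\label{lem:transport}
There are CPwL maps $\Tr_a(y,r),\Sel(y,r)\in[0,1]$, $\Dig_a(y)\in[0,1]^h$ and $\Loc(y)\in[-1,1]^d$
such that the following holds for all $Y\in\R^d$ and $y=[Y]$.
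\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item If $m\in\Z^d$ and $\|m-BY\|\le4$, then $\|\pi(m)-Y\|\le2$, $\Tr_{[m]}(y,r)=r_{[\pi(m)]}$, and
$\Dig_{[m]}(y)$ is the symbol of $j(m)$.
\item If $Y$ is $(\zeta,\mu)$-safe and $m=\lfloor Y+\zeta\one\rfloor$, then $\Sel(y,r)=r_{[m]}$ and
$\Loc(y)=Y-m$.
\item In all cases, $\Tr_a(y,r)$ and $\Sel(y,r)$ belong to the convex hull of
$\{r_{[m]}:\|m-Y\|\le3\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we have $\|\pi(m)-Y\|\le1+4\|B^{-1}\|\le2$. Fix $a$. On the compact polyhedron
$\{y:\dist(By,a)\le4\}$, the point $m\in a$ with $\|m-BY\|\le4$ is unique and locally constant in the
lift $Y$, because $9>8$. Replacing $Y$ by $Y+9v$, $v\in\Z^d$, replaces $m$ by $m+9Bv$ and leaves
$[\pi(m)]$ and $j(m)$ unchanged. Thus (i) prescribes CPwL maps on compact polyhedra, and so does (ii).
Extend them.

To obtain (iii), put $\chi_a(y)=\max\{0,\dist(y,a)-2\}$ and project the values of $\Tr_a$ and $\Sel$
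onto
\[
 \Bigl[\min_{a'}\bigl(r_{a'}+\chi_{a'}(y)\bigr),\ \max_{a'}\bigl(r_{a'}-\chi_{a'}(y)\bigr)\Bigr].
\]
This interval contains $r_{a'}$ whenever $\dist(y,a')\le2$, so (i) and (ii) are preserved. Banks at
distance at least $3$ have $\chi_{a'}\ge1$ and do not affect its endpoints. It is therefore contained
in the hull in (iii).
\end{proof}

Property (iii) will be needed after the errors have destroyed all information in $y$.

\subsection{The writing procedure}\label{ss:writing}

Given $x\in Q$ and $N\ge1$, the \emph{writing procedure} passes through $N$ levels.
\begin{itemize}[leftmargin=2em]
\item Level $1$ takes one step. It sets $y\leftarrow[x]$ and hands the symbol of $m$ to each bank
$[m]$ with $\|m-x\|\le4$.
\item Each later level starts with a step that simultaneously sets $y\leftarrow By$, replaces every
bank register $r_a$ by $\Tr_a(y,r)$, and hands $\Dig_a(y)$ to bank $a$. During any remaining steps of
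the level, $y$ is copied.
\item After level $N$, a \emph{selection step} forms a single bank by applying $\Sel$ in every
position, and records $\Loc(y)$.
\end{itemize}
The way a bank stores its symbols will be specified in each application.

Consider an $\eps$-execution with $\eps\le1$. The values of $y$ at the ends of the levels have lifts
$Y_1,\dots,Y_N\in\R^d$ with
\begin{equation}\label{eq:pseudo}
 \|Y_1-x\|\le2\eps,\qquad Y_{k+1}=BY_k+e_k,
\end{equation}
where $\|e_k\|$ is at most $\eps$ times the duration of level $k+1$. Call the bank $[m]$ \emph{live at
level $k$} if $\|m-Y_k\|\le3$.

\begin{lemma}[Tracking and shadowing]\label{lem:tracking}
Each live bank $[m]$ at level $1$ is handed the symbol of $m$. If $\|e_k\|\le1$, then each live bank
$[m]$ at level $k+1$ is copied from the live bank $[\pi(m)]$ at level $k$, and is handed the symbol of
$j(m)$.

If $\|e_k\|\le2^k\eps$ for all $k$, then the point $\tilde x:=B^{1-N}Y_N$ satisfies
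\begin{equation}\label{eq:shadow}
 \|B^{k-1}\tilde x-Y_k\|\le2^{k-1}\eps\quad(1\le k\le N),\qquad\|\tilde x-x\|\le3\eps.
\end{equation}
\end{lemma}

\begin{proof}
At level $1$, the input register is within $\eps$ of $Y_1$, hence within $4$ of $m$. At level $k+1$
we have $\|m-BY_k\|\le4$, so Lemma~\ref{lem:transport}(i) applies. Finally,
$B^{k-1}\tilde x-Y_k=\sum_{i=k}^{N-1}B^{k-1-i}e_i$ has norm at most
$\eps\sum_{i\ge k}4^{k-1-i}2^i=2^{k-1}\eps$.
\end{proof}

\section{A self-correcting memory of fixed width}\label{sec:memory}

We now store an address of length $N$ in a bounded number of registers and read it backward. A
program \emph{emits} $\sigma\in[0,1]^h$ at a given step if $\sigma$ is obtained by applying $\bit$ to
$h$ prescribed registers. An instruction of that step may then use $\sigma$.

\begin{proposition}[Reversal memory]\label{prop:memory}
Suppose that $4\|B^{-1}\|<\mu<\frac12$. For every $N\ge1$ there is a program with $O(N)$ steps which
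performs the writing procedure and then emits $\sigma_N,\dots,\sigma_1$, in this order. Its number of
registers and its instruction list are independent of $N$, and its timing depends only on $N$.
With absolute constants $C,c_0>0$, it has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item Level $k$ lasts at most $2^{k-1}$ steps. The emission of $\sigma_k$ occurs at most $C2^k$ steps
after that of $\sigma_{k+1}$, or after the selection if $k=N$.
\item Consider an $\eps$-execution with $10\eps\le c_0$, and let
\begin{equation}\label{eq:cutoff}
 p=\max\{k\le N:10^k\eps\le c_0\}.
\end{equation}
If $Y_p$ is $(\zeta,\mu)$-safe, then $\sigma_1,\dots,\sigma_{p'}$ are exactly the first $p'$ symbols of
the address of $m_*:=\lfloor Y_p+\zeta\one\rfloor$ at level $p$. Here $p/2\le p'\le p$, and $p'=N$ if
$p=N$.
\end{enumerate}
\end{proposition}

The number $p$ appears only in the analysis. The program does not know it.

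\subsection{The schedule}

Put $P=\lceil\log_2(N+1)\rceil$, so that $P\le N<2^P\le2N$. The $h$ bits of a symbol are stored
separately and in the same way, so we describe one of them. A bank has three stack registers,
called \emph{pegs}, and one further register, called the \emph{archive}.

For $k\le P$, the bit handed over at level $k$ is called \emph{disk $k$}. Moving a disk from peg $r$ to
peg $r'$ is the operation
\[
 (r,r')\leftarrow\bigl(\pop(r),\push_{\bit(r)}(r')\bigr).
\]
A \emph{$k$-transfer} moves disks $1,\dots,k$ from one peg to another by the Tower of Hanoi recursion:
a $(k-1)$-transfer, a move of disk $k$, and another $(k-1)$-transfer. It takes $2^k-1$ steps and never
puts a disk on one with a smaller index. All banks perform the same moves. When a step includes
transport or selection, this is done first, within the same instruction.

The schedule has three phases.

\emph{Loading.} For $k=1,\dots,P$, the first step of level $k$ pushes the new bit onto a peg carrying
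no disk. The rest of the level is a $(k-1)$-transfer onto that peg.

\emph{Archiving.} The pegs perform consecutive $P$-transfers while the following tasks are carried
out, and then finish the current transfer. The archive is set to $0$ at the end of level $P$. Each
level $k>P$ takes one step. It adds $\kappa+2\min\{s,\kappa\}$ to the transported archive, where
$\kappa=5^{P-k}$ and $s\in[0,1]$ is the value handed over, and applies $\clip$. The increment always
lies in $[\kappa,3\kappa]$, and equals $(1+2s)\kappa$ if $s$ is a bit.

After the selection step, the archive is read in passes of lengths $l_0=N-P$ and
$l_{i+1}=\lfloor l_i/2\rfloor$, until the length is zero. Pass $i$ copies the archive into a scratch
stack and moves $l_i$ bits from there to a second scratch stack. It then emits and pops $l_i-l_{i+1}$
bits of the second stack. In this way levels $N,\dots,P+1$ are emitted in $O(N)$ steps.

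\emph{Unloading.} For $k=P,\dots,1$, a $(k-1)$-transfer uncovers disk $k$. One more step emits this
disk, which is then discarded.

The whole schedule has at most $C2^P$ steps, and assertion (i) follows from its description.

\subsection{Error analysis}

\begin{proof}[Proof of Proposition~\ref{prop:memory}(ii)]
We take $c_0\le\frac1{16}$. Then $\|e_k\|\le2^k\eps\le1$ for $k\le p$, so Lemma~\ref{lem:tracking}
describes the live banks up to level $\min\{p+1,N\}$. If $p<N$ and $[m]$ is live at level $p+1$, then
\[
 \|B^{-1}m-Y_p\|\le4\|B^{-1}\|<\mu.
\]
Since $Y_p$ is safe, this gives $\pi(m)=m_*$.

We single out certain \emph{relevant} banks and assign to each an \emph{intended address}. At level
$k\le p$, the relevant banks are the live banks $[m]$, and the intended address is that of $m$. The
live banks at level $p+1$, all banks at later levels, and the selected bank are also relevant. Their
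intended address is that of $m_*$ at level $p$.

With these conventions, every transport or selection has the following property:
\begin{equation}\label{eq:inherit}
\parbox{0.85\textwidth}{each register of a relevant bank is obtained as a convex combination of the
corresponding registers of relevant banks having the same intended address, apart from the new
symbol at levels $k\le p$.}
\end{equation}
Up to level $p+1$ this is Lemma~\ref{lem:tracking}. For the selection with $p=N$ it is
Lemma~\ref{lem:transport}(ii). In all other cases it follows from Lemma~\ref{lem:transport}(iii),
whatever the size of the later errors $e_k$.

\emph{The pegs.} Put $q=\min\{p,P\}$, and call disks $1,\dots,q$ \emph{protected}. On each peg the
protected disks lie above all others. The intended address and the schedule determine the word that
they should form, and we measure the defect of the peg with respect to this word.

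An unprotected disk is written, moved or discarded only on pegs without protected disks. Such a peg
has defect zero, regardless of its content. As long as all defects in relevant banks are at most
$\frac14$, Lemma~\ref{lem:stack} and \eqref{eq:inherit} show that protected disks are read correctly.
They also show that the largest defect of a given peg over the relevant banks grows by at most
$5^q\eps$ per step.

No peg carries protected disks for more than $2^{q+2}$ consecutive steps. Indeed, apart from its
first and last $2^q-1$ steps, the schedule is a succession of $q$-transfers, with at most two other
steps before or after each. Every peg is free of protected disks at the beginning or at the end of
each $q$-transfer. By induction over the steps, the defects therefore never exceed
\[
 2^{q+2}5^q\eps\le4c_0\le\tfrac14.
\]
Hence $\sigma_1,\dots,\sigma_q$ are correct. If $p\le P$, we are done with $p'=p$.

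\emph{The archive.} Let $p>P$, and let $w=s_{P+1}\cdots s_p$ be the corresponding bits of the address
of $m_*$. At level $p$, the archive of $[m_*]$ is within $C2^P\eps$ of the left endpoint of $I(w)$.
The later increments are nonnegative and sum to at most $3\sum_{k>p}5^{P-k}$, which is less than the
length of $I(w)$. By \eqref{eq:inherit}, the selected archive stays within $C2^P\eps$ of $I(w)$.

In a pass of length $l\le p-P$, consider the prefix of $w$ of length $l$ as it moves between the two
scratch stacks. By Lemma~\ref{lem:stack}, their defects are at most $C2^P5^l\eps\le Cc_0$, provided
$c_0$ is so small that $Cc_0\le\frac14$. Such a pass therefore emits correct bits. If $p=N$, this
covers all passes. Otherwise the first $l_i\le p-P$ satisfies
$l_i\ge\lfloor(p-P+1)/2\rfloor\ge(p-P)/2$, and we take $p'=P+l_i$.
\end{proof}

\section{Stable realization of refinement iterates}\label{sec:refinement}

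Throughout this section the iterates \eqref{eq:refinement} converge uniformly on $\R^d$. Put
\[
 \Omega=[-2,2]^d,\qquad \mu=\frac1{4d+2},\qquad \Vc F(z)=\bigl(F(z+m)\bigr)_{m\in\Z^d}.
\]

\subsection{A contracting backward recursion}

Let $u=f_1-f_0$. Then $V^ku=f_{k+1}-f_k$ tends uniformly to zero. Since $A$ is expansive, these
functions are supported in a common compact set. Thus
\[
 E=\operatorname{span}\{\Vc(V^ku)(z):k\ge0,\ z\in\Omega\}
\]
is finite-dimensional. Choose a basis among the spanning vectors, and give $E$ the maximum norm in
this basis. As in the classical convergence theory of subdivision, the transition matrices contract
on a space of differences.

\begin{lemma}[Contracting replay]\label{lem:replay}
There is an integer $b\ge1$ such that $B=A^b$ satisfies $4\|B^{-1}\|<\mu$ and the following holds.
Let $0\le n_0<b$ and $F_l=f_{n_0+bl}-f_{n_0}$. There is a box $X\subset\Omega\times E$ containing all
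points $(z,\Vc F_l(z))$ with $z\in\Omega$ and $l\ge0$. For each $j\in\Z^d$ with $\|B^{-1}j\|<1$ there
is a CPwL map $\Phi_j:X\to X$ with
\begin{equation}\label{eq:replay}
 \Phi_j\bigl(z,\Vc F_l(z)\bigr)=\bigl(z',\Vc F_{l+1}(z')\bigr),\qquad z'=B^{-1}(z+j).
\end{equation}
These maps are $\frac1{100}$-Lipschitz in a common norm.
\end{lemma}

\begin{proof}
Take $b$ so large that $\|B^{-1}\|<\min\{\mu/4,1/200\}$. Then $z\in\Omega$ implies $z'\in\Omega$.
Write $(V^bF)(x)=\sum_ic^{(b)}_iF(Bx-i)$ and define $(T_jw)_m=\sum_ic^{(b)}_iw_{j+Bm-i}$. Substitution
gives
\begin{equation}\label{eq:cascade}
 T_j\Vc F(z)=\Vc(V^bF)(z').
\end{equation}
Hence $T_j$ maps a basis vector $\Vc(V^ku)(z)$ to $\Vc(V^{k+b}u)(z')\in E$. The entries of this vector
tend to zero as $b\to\infty$, uniformly in $j$. Since $E$ and its basis do not depend on $b$, we may
enlarge $b$ so that $\|T_j|_E\|\le\frac1{100}$ for all the indicated $j$.

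Each $F_l$ is a sum of functions $V^ku$, and the $F_l$ are uniformly bounded. So the vectors
$\Vc F_l(z)$, $z\in\Omega$, lie in $E$ and have norm at most some $R>0$. Put
\[
 X=\Omega\times\{w\in E:\|w\|\le2R\},\qquad \Phi_j(z,w)=\bigl(z',\Vc F_1(z')+T_jw\bigr).
\]
Then $\Phi_j(X)\subset X$, and \eqref{eq:replay} follows from \eqref{eq:cascade} and
$F_{l+1}=F_1+V^bF_l$. If $L\ge1$ is a Lipschitz constant of $\Vc F_1:\Omega\to E$, the required norm
is $L\|z\|+\|w\|$.
\end{proof}

\subsection{The realization theorem}

\begin{theorem}[Stable realization of convergent refinement]\label{thm:refinement}
Suppose that the iterates \eqref{eq:refinement} converge uniformly, and let $Q\subset\R^d$ be a compact
box. There is a constant $C$, depending only on $A$, the mask, $f_0$, $g$ and $Q$, such that every
$f_n$, $n\ge1$, has a $C$-stable realization on $Q$ of width at most $C$ and depth at most $Cn$.
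\end{theorem}

\begin{proof}
Take $b$ and $B$ from Lemma~\ref{lem:replay}, and write $n=n_0+b(N-1)$ with $0\le n_0<b$.

\emph{The program.} Run $2d+1$ copies of the program of Proposition~\ref{prop:memory}, with
$\zeta=i/(2d+1)$ for $0\le i\le2d$. All copies share the register $y$. Each copy has a state
$\xi\in X$, initialized to $(\Loc(y),0)$ in the selection step. For $k=N,\dots,2$, the emission of
$\sigma_k$ triggers an $X$-valued instruction that equals $\Phi_j(\xi)$ when $\sigma_k$ is the symbol of
$j$. The emission of $\sigma_1$ triggers an instruction that returns
\begin{equation}\label{eq:readout}
 f_{n_0}(z+m)+w_m
\end{equation}
when $\xi=(z,w)$ and $\sigma_1$ is the symbol of the root $m$. The output is the median of the $2d+1$
results. This program has $O(n)$ steps, boundedly many registers, and a fixed instruction list.

\emph{The error.} Consider an $\eps$-execution with $10\eps\le c_0$. The lifts $Y_k$, the point
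$\tilde x$ of \eqref{eq:shadow}, and the number $p$ of \eqref{eq:cutoff} are common to all copies. Each
coordinate of $Y_p$ violates safety for at most one value of $\zeta$. So $Y_p$ is safe for at least
$d+1$ copies. Fix one of these.

Let $m_p=m_*$ and $m_{k-1}=\pi(m_k)$, and put
\[
 z_k=B^{k-1}\tilde x-m_k,\qquad \xi_k=\bigl(z_k,\Vc F_{N-k}(z_k)\bigr),\qquad 1\le k\le p.
\]
By \eqref{eq:shadow}, $\|z_p\|\le2^{p-1}\eps+\|Y_p-m_*\|\le2$. Moreover
$z_{k-1}=B^{-1}(z_k+j(m_k))$. Hence $\xi_k\in X$ and $\xi_{k-1}=\Phi_{j(m_k)}(\xi_k)$. At $\xi_1$ and
$m=m_1$, the expression \eqref{eq:readout} equals
$f_{n_0}(\tilde x)+F_{N-1}(\tilde x)=f_n(\tilde x)$.

Let $\eta_k$ be the distance, in the norm of Lemma~\ref{lem:replay}, from $\xi_k$ to the actual state
when $\sigma_k$ is emitted. By Proposition~\ref{prop:memory}, the symbols with $k\le p'$ are correct
and the waiting times are $O(2^k)$. Therefore
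\[
 \eta_{k-1}\le\frac{\eta_k}{100}+C2^k\eps\quad(2\le k\le p'),\qquad\text{so}\qquad
 \eta_1\le100^{1-p'}\eta_{p'}+C\eps.
\]
If $p=N$, then $p'=N$ and $\Loc([Y_N])=z_N$, so $\eta_N\le C2^N\eps$. If $p<N$, then $\eta_{p'}$ is at
most the diameter of $X$, and the maximality of $p$ gives
\[
 100^{-p'}\le10^{-p}<10\eps/c_0.
\]
In both cases $\eta_1\le C\eps$.

Thus a majority of the copies return $f_n(\tilde x)+O(\eps)$, and so does the median. Since
$\|\tilde x-x\|\le3\eps$, Lemma~\ref{lem:compile} completes the proof.
\end{proof}

\begin{corollary}[Evaluation of the limit]\label{cor:limit}
Let $\varphi=\lim f_n$, with modulus of continuity $\omega_\varphi$. There are $C$ and $\rho<1$ such
that, for all $n\ge1$, $x\in Q$ and $\delta\le1/C$, every $\delta$-run of the above network has output
within
\[
 \omega_\varphi(C\delta)+C\delta+C\rho^n
\]
of $\varphi(x)$.
\end{corollary}

\begin{proof}
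Given $x\in\R^d$, apply \eqref{eq:cascade} repeatedly along the address of $\lfloor B^lx\rfloor$ at
level $l+1$. This gives $\|V^{bl+k}u(x)\|\le C100^{-l}$ for $0\le k<b$. Hence
$\|f_n-\varphi\|_\infty\le C\rho^n$ with $\rho=100^{-1/b}$, and Theorem~\ref{thm:refinement} applies.
\end{proof}

\section{Stable realization of arbitrary networks}\label{sec:general}

A general network has no contracting recursion behind it. We rescale it so that its values are
exponentially large and its gates are contractions, and then encode the large values in bounded
registers. All constants in this section are absolute.

\subsection{A five-chart code for real numbers}

A register $r\in[0,1]$ \emph{holds the bit} $s\in\{0,1\}$ if $\bit(r)=s$. The instructions $\bit(r)$,
$1-\bit(r)$ and $\min\{\bit(r),\bit(r')\}$ implement copying, negation and conjunction. For
$\eps\le\frac14$, a Boolean circuit whose inputs hold bits is therefore evaluated without error. We
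use the fact that $K$-bit integers can be added and multiplied by Boolean circuits of fan-in two,
size $O(K\log K\log\log K)$ and depth $O(\log K)$; see \cite{schoenhage} and \cite[Chapter~3]{wegener}.

A \emph{pair} consists of $K$ registers in $[0,1]$ and a tail register $t\in[-100,100]$. It is
\emph{$\eta$-sound for $v\in\R$} if the former hold the two's complement bits of an integer $H$, called
the head, and
\begin{equation}\label{eq:sound}
 |v-H|\le70,\qquad |t-(v-H)|\le\eta.
\end{equation}
An \emph{$\eta$-code of $v$} consists of five pairs, at least four of which are $\eta$-sound for $v$.
Their heads may differ, and the remaining pair is arbitrary. We do not assume that $\eta$ is small.

\begin{lemma}[Gates on codes]\label{lem:gate}
Let $v$ be $w_1v_1+w_2v_2+\beta$ or its positive part, where $w_1,w_2,\beta$ are real constants and
$|w_i|\le\frac1{256}$. Let $K\ge10$ and $|v_i|,|\beta|\le2^{K-3}$. There is a program with $O(\log K)$
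steps and $O(K\log^2K)$ registers which, in every $\eps$-execution with $\eps\le\frac14$, turns
$\eta$-codes of $v_1$ and $v_2$ into an $(\eta/2+C\eps\log K)$-code of $v$. Its instruction list is
absolute.
\end{lemma}

\begin{proof}
\emph{Computation.} We combine the first pair of $v_1$ with the first pair of $v_2$, the second with
the second, and so on. In at least three of these five computations both arguments are sound.
Consider one of them, with heads $H_1,H_2$, and suppose first that the gate is affine.

Choose $w_i'\in2^{-K}\Z$ with $|w_i-w_i'|\le2^{-K}$. Compute $Z=w_1'H_1+w_2'H_2+\lfloor\beta\rfloor$
and $H=\lfloor Z\rfloor$ by a Boolean circuit. Then
\begin{equation}\label{eq:tail}
 v-H=(Z-H)+(\beta-\lfloor\beta\rfloor)+\sum_{i=1}^2 2^K(w_i-w_i')\,\frac{H_i}{2^K}
      +\sum_{i=1}^2w_i(v_i-H_i).
\end{equation}
Each of the four terms has modulus at most $1$, so $|v-H|\le4$.

Compute the new tail from \eqref{eq:tail}, with the old tails in place of $v_i-H_i$. The binary
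fractions $Z-H$ and $H_i/2^K$ are converted to real values by a balanced tree, which combines two
blocks of length $l=1,2,4,\dots$ as $r+2^{-l}r'$. Since $\prod_l(1+2^{-l})<\infty$, the conversion
error is $O(\eps\log K)$. Copying the tails in the meantime costs the same. So the new tail is within
$\eta/2+C\eps\log K$ of $v-H$.

For a ReLU gate, continue by replacing $(H,t)$ with
\[
 \bigl(\ReLU(H),\ \ReLU(\bar H+t)-\ReLU(\bar H)\bigr),
\]
where $\bar H$ is the projection of $H$ onto $[-4,4]$, computed digitally. For $|t|\le4$ the two
components sum to $\ReLU(H+t)$, and the second has modulus at most $4$. The second component is also
$1$-Lipschitz in $t$. Both estimates therefore persist.

\emph{Restoration.} For $o=0,\dots,4$, let $G_o=12o+64\Z$. For each $o$ and each of the five results
$(H,t)$, round $H$ down to a point $H^o\in G_o$ and form the candidate $(H^o,t+H-H^o)$. The integer
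$H-H^o$ has six bits, so the new tail is given by a fixed instruction. Output pair number $o$ is the
registerwise median of its five candidates, with $\bit$ applied first to the head registers.

The heads of the sound computations lie in $[v-4,v+4]$. This interval meets at most one of the grids
$G_o$. For each of the other four grids, at least three candidates have the same head $H^o$, with
$|v-H^o|\le67$, and their tails are within $\eta/2+C\eps\log K$ of $v-H^o$. The median of five numbers
lies in the convex hull of any three of them. Hence these four output pairs are sound.
\end{proof}

\subsection{The stabilization theorem}

\begin{theorem}[Stabilization]\label{thm:general}
Let $F:\R^d\to\R^\nu$ be computed by a network of depth $D\ge1$ and size at most $S$, where $S\ge dD$.
Suppose that its weights and biases are real numbers in $[-1,1]$, and that $\|F\|\le1$ on $[0,1]^d$.
Then $F$ has a $C$-stable realization on $[0,1]^d$ with fan-in at most $C$, depth at most
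$CD\log^2S$, and size at most $CSD\log^5S$. Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
\emph{Rescaling.} Precompose the network with $\clip$ in each coordinate. Replace each unit by a binary
tree of gates with at most two arguments, and pad with identity gates. We obtain a layered circuit for
$F\circ\clip$ with $J=O(D\log S)$ layers, $O(S\log S)$ gates, and coefficients in $[-1,1]$.

Let $\lambda\in[S,4S]$ be a power of $4$, and multiply the values in layer $i$ by
$\lambda_i=256^{J-i}\lambda$. By positive homogeneity, the rescaled circuit has weights of modulus at
most $\frac1{256}$ and maps $\lambda_0x$ to $\lambda F(\clip x)$. For $\|x\|\le2$, its values in layer
$i$ have modulus at most $2\cdot3^i\lambda_i\le2\lambda_0$. Hence Lemma~\ref{lem:gate} applies with
$K=\log_2\lambda_0+10=O(D\log S)$.

\emph{Encoding.} Apply the one-dimensional writing procedure to each input coordinate, with $B=4$,
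$\zeta=0$ and $4^{N-1}=\lambda_0$. Each level takes one step. Every bit has its own register, and
$\bit$ is applied before each transport and before the selection. With two's complement coding of the
root, the address of $m$ is its binary expansion. By Lemma~\ref{lem:tracking}, each live bank $[m]$ at
level $N$ holds the bits of $m$, and $Y_N=\lambda_0\tilde x$ with $|\tilde x-x|\le3\eps$.

Perform five selections in parallel, with $\zeta=0,\frac15,\dots,\frac45$ and $\mu=\frac1{10}$, taking
$\Loc(y)$ as the tail. The point $Y_N$ is safe for at least four of them. By
Lemma~\ref{lem:transport}(ii), the result is an $\eps$-code of $\lambda_0\tilde x$.

\emph{Evaluation and decoding.} Let $\tilde x$ now denote the vector of these coordinates. Apply
Lemma~\ref{lem:gate} layer by layer. This yields a $(C\eps\log K)$-code of each output
$v=\lambda F_i(\clip\tilde x)$. For a sound pair $(H,t)$, write
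\[
 H=\lambda H'+\sum_{k<\log_2\lambda}s_k2^k,\qquad s_k\in\{0,1\}.
\]
Since $|v|\le\lambda$, the integer $H'$ is bounded and is determined by boundedly many bits. Start from
$r=t$, perform $r\leftarrow(s_k+r)/2$ for $k=0,1,\dots,\log_2\lambda-1$, and add $H'$. The errors made
here form a geometric series. The result therefore differs from $v/\lambda$ by at most
$C\eps+C\eps(\log K)/\lambda=O(\eps)$. Output the median over the five pairs. As
$\|\clip\tilde x-x\|\le3\eps$, Lemma~\ref{lem:compile} gives a stable realization.

\emph{Cost.} Since $D\le S$, we have $\log K=O(\log S)$. The number of steps is
$O(K+J\log K)=O(D\log^2S)$. The gates contribute $O(S\log S\cdot K\log^3K)=O(SD\log^5S)$ to the size.
Encoding contributes $O(dK^2)=O(SD\log^2S)$, and decoding contributes $O(\nu K\log S)$.
\end{proof}

Parameters bounded by $M\ge2$ are treated in the same way, with $256$ replaced by a power of $4$
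comparable to $256M$. This multiplies $K$ by $O(\log M)$.

Remark~\ref{rem:stable}(iii) gives the following consequence.

\begin{corollary}[Sensitivity to the parameters]
If $F$ in Theorem~\ref{thm:general} is $L$-Lipschitz, then changing all biases and nonzero weights of
the new network simultaneously by at most $\delta\le1/C$ changes its output on $[0,1]^d$ by at most
$C(1+L)\delta$. The constant $C$ is absolute.
\end{corollary}

\section{The cost of stability}\label{sec:lower}

We finally show that the factor $D$ in Theorem~\ref{thm:general} cannot be removed, even if the
stability constant is allowed to grow polynomially.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For all $d\ge1$, $D\ge C$ and
$\Lambda\ge1$, some $1$-Lipschitz map $F:\R^d\to[0,1]^d$ is computed by a network with parameters in
$[-1,1]$, depth at most $D$ and size at most $S=CdD$, while every $\Lambda$-stable realization of $F$
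on $[0,1]^d$ has size at least
\[
 \frac{cSD}{\log(\Lambda S)}.
\]
\end{theorem}

\begin{proof}
Let $q=2^k\ge2$, $T=q^2$, and $\psi(t)=\ReLU(\frac14-|t-\frac12|)$. For $\alpha\in\{0,1\}^T$, put
\[
 f_\alpha(x)=\frac1T\sum_{i=0}^{T-1}\alpha_i\psi(Tx-i).
\]
These functions are $1$-Lipschitz, and any two differ by $1/(4T)$ somewhere in $[0,1]$.

\emph{Small networks.} We compute $f_\alpha$ with fixed width and depth $O(q)$. Replace $x$ by
$\clip x$. In $O(k)$ layers, form $U=Tx$, the constant $q$, and $Z=q\tau^{\circ k}(x)$, where
$\tau(x)=1-|2x-1|$. If $U\in[qa,q(a+1)]$ with $0\le a<q$ an integer, then $Z=U-qa$ for even $a$, and
$Z=q(a+1)-U$ for odd $a$.

Let $w_a$ be the word $\alpha_{qa}\cdots\alpha_{qa+q-1}$, reversed if $a$ is odd, and choose
$r_a\in I(w_a)$. By repeatedly subtracting the stored constant $q$, compute
\[
 r=\max_{0\le a<q}\min\bigl\{r_a,\ 4\ReLU(\min\{U-qa,\,q(a+1)-U\})\bigr\}.
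\]
Next compute $\max_{0\le i<q}\min\{\bit(\pop^i(r)),\psi(Z-i)\}$, and halve it $2k$ times.

If $\dist(U,\Z)<\frac14$, all the $\psi(Z-i)$ vanish and the result is $0$. Otherwise $r=r_a$ for the
block containing $U$, and the bits are read correctly. Since $\psi(1-t)=\psi(t)$, the result is
$f_\alpha(x)$ in both cases.

All weights and biases are bounded by an absolute constant. Replicating units and adding constant
units brings them into $[-1,1]$. Choose $q$ comparable to $D$ so that the depth is at most $D$. Placing
$d$ such networks side by side gives $2^{dT}$ maps
$F(x)=(f_{\alpha^1}(x_1),\dots,f_{\alpha^d}(x_d))$ of size at most $CdD$.

\emph{Counting.} Suppose that each of these maps has a $\Lambda$-stable realization of size at most $s$.
We may assume $s\le dT$. Put $\delta=1/(20\Lambda T)$, and round all parameters toward zero to multiples
of $\delta/(\Lambda s+1)$.

The exact evaluation of a rounded network is a $\delta$-run of the original one. Indeed, if this is
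true up to some layer, then the activations in that layer are at most $\Lambda$, and the error in the
next layer is at most $\delta$. The rounded network is thus within $2\Lambda\delta=1/(10T)$ of $F$ on
the cube. Different maps $F$ therefore give different rounded networks.

Specifying the layers, the positions of the nonzero weights, and the rounded values takes
$O(s\log(s\Lambda T))=O(s\log(\Lambda S))$ bits. Hence $dT\le Cs\log(\Lambda S)$. Since $dT$ is
comparable to $SD$, the theorem follows.
\end{proof}

In particular, for general networks of fixed width and depth $n$, keeping the size $O(n)$ forces a
stability constant $2^{\Omega(n)}$. Theorem~\ref{thm:refinement} therefore cannot be deduced from the
size and weight bounds of the earlier realization theorems alone.

\section{Conclusion}\label{sec:conclusion}

Convergent refinement iterates have ReLU realizations that are simultaneously exact, of fixed width
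and linear depth, and stable uniformly in the depth. An arbitrary network can also be made stable
without changing its function. The worst-case price is then a factor of the depth in size, up to
logarithms. Both constructions rest on the fact that an atlas driven by one perturbed orbit produces
consistent digits of one nearby point.

The results concern bounded errors, and we have not tried to make the constants practical. The
logarithmic gap between Theorems~\ref{thm:general} and~\ref{thm:lower} remains. For divergent
refinement, the bounded-weight networks of \cite{lattice} and Theorem~\ref{thm:general} give stable
realizations of the normalized iterates of size $O(n^2\log^5n)$. We do not know whether linear size
suffices there. Finally, the layers in Theorem~\ref{thm:refinement} follow a nonperiodic schedule, and
we do not know whether one repeated layer can achieve the same stability.

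\end{document}
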